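# On Uniform Global Error Bounds for Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a system of polynomial equations and inequalities, not necessarily convex, has an error bound that is uniform under small changes of its coefficients. Each constraint is built from a prescribed set of monomials that includes the constant, and the coefficients of all these monomials are perturbed. For arbitrary such sets we obtain an exact formula, through finitely many explicit polynomial systems, for the best uniform constant at points of small residual. If each set contains a pure power of every variable, or if the system is linear with any zero pattern, this gives a necessary and sufficient condition for a uniform global error bound. For dense systems the condition becomes a constraint qualification for the homogenized system, and we bound the error bound constant in terms of the distance to ill-posedness and the least norm of a solution. We also characterize the dense convex polynomial inequality systems that have a uniform global error bound under convex perturbations.

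**Key words:** Polynomial system; Global error bound; Newton polyhedron; Distance to ill-posedness

## 1. Introduction

A global error bound estimates the distance to the solution set of a system by a constant multiple of the residual. Every solvable linear system has one [11], but the constant may explode under arbitrarily small changes of the data. Luo and Tseng [18] characterized the linear systems for which this does not happen. For inequalities, the Slater condition must hold, and either the solution set is bounded or the homogeneous system is strictly solvable. Deng [4] and Hu [12] obtained versions for convex inequalities. Hu takes the epigraph of the conjugate function as the data and also estimates the distance to ill-posedness of Renegar [20]. Later characterizations and stability radii for convex inequalities are found in [16, 22], and [16] names nonconvex systems as a direction for further work.

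For polynomial systems the natural data are the coefficients. A small change of a nonlinear coefficient grows faster than linearly at infinity, so it lies outside the perturbation model of [12]. Global error bounds for a fixed convex polynomial system are studied in [17, 19]. Without convexity, Hà [9] and Dinh, Hà and Phạm [6] proved global Hölder error bounds for systems that are convenient and nondegenerate at infinity in the sense of Kouchnirenko and Khovanskii [14, 15]. These conditions are only sufficient. Hà and Hoàng [10] determined the stability of Hölder error bounds when the constant term of a single polynomial is perturbed. To our knowledge, no analogue of the Luo–Tseng characterization has been available for perturbations of all the coefficients of a nonlinear polynomial system.

This paper supplies one. Theorem 1 treats any number of equations and inequalities, of any degrees, with any prescribed monomials that include the constants. It computes the best uniform constant at points of small residual. For convenient supports, and for linear systems with structural zeros, it characterizes uniform global error bounds. A degenerate face of a Newton polyhedron need not destroy the uniform bound. It does so only if the degeneracy persists along a whole flag of subspaces, which brings in coefficients below the face.

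The other results concern dense systems. If all degrees are at least two, a solvable system has a uniform global error bound exactly when its homogenization satisfies the Mangasarian–Fromovitz condition, at infinity as well as at finite points. Linear constraints impose one more condition (Theorem 2). Theorem 3 settles the problem for convex inequalities under convex perturbations. Theorem 4 relates the error bound constant to the distance to ill-posedness, with constants independent of the numbers of variables and constraints.

Several ingredients are borrowed. The passage from slopes to error bounds is the standard one [1, 8, 13], and curve selection is applied to error bounds in [6]. Describing singular polynomials through the kernel of the exponent matrix, and degenerating that kernel along flags, comes from the theory of tropical discriminants [5]. We enlarge that configuration by $n$ vectors that record the Euclidean gradient, and we keep track of signs. The perturbations in the proof of Theorem 4 are of the kind used in condition number theorems [3].

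## 2. Notation and preliminaries

Partition $\{1,\dots,m\}$ into $I$ and $E$, and put
$$K=\{y\in R^m: y_i\le 0\ (i\in I),\ y_i=0\ (i\in E)\}.$$
Fix finite sets $A_1,\dots,A_m\subset Z_+^n$, called the *supports*. Throughout, $0\in A_i$ for every $i$. Let $\mathcal P$ be the space of maps $f=(f_1,\dots,f_m)$ with
$$f_i(x)=\sum_{a\in A_i}c_{ia}x^a,$$
equipped with a Euclidean norm. A coefficient $c_{ia}$ may be zero and is still subject to perturbation. Let $D$ be the largest degree of a monomial in the supports. The supports are *convenient* if for all $i,j$ there is $k\ge1$ with $ke_j\in A_i$. They are *dense* if $A_i$ consists of all exponents of degree at most $d_i$, where $d_i\ge1$.

Write $S(f)=\{x:f(x)\in K\}$ and $r(x,f)=d(f(x),K)$, with Euclidean distances, and set
$$\tau(f)=\sup_{x\notin S(f)}\frac{d(x,S(f))}{r(x,f)}.$$
We use the conventions $d(x,\emptyset)=\infty$, $\sup\emptyset=0$, $1/0=\infty$ and $1/\infty=0$. Following [12, 18], $f$ is *well-conditioned* if $\tau$ is bounded on a neighborhood of $f$ in $\mathcal P$. In that case all nearby systems are solvable. The best uniform constant for small residuals is
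$$\tau^*(f)=\lim_{\epsilon\downarrow0}\ \sup\Big\{\frac{d(x,S(g))}{r(x,g)}:\ \|g-f\|\le\epsilon,\ x\in R^n,\ 0<r(x,g)\le\epsilon\Big\}.$$
Here $x$ is not confined to a bounded set.

The normal cone to $K$ at $y\in K$ is $N(y)=\{\lambda:\lambda_i\ge0,\ \lambda_iy_i=0\ (i\in I)\}$. Its graph is closed. Put
$$V_0(f)=\Big\{\sum_i\lambda_i\nabla f_i(x):\ x\in S(f),\ \lambda\in N(f(x)),\ \|\lambda\|=1\Big\}.$$
Let $V(f)$ be the set of limits of sequences $v^k\in V_0(f^k)$ with $f^k\to f$ in $\mathcal P$. The graph of $V$ is the closure of the graph of $V_0$.

If $y\notin S(g)$, let $b$ be $g(y)$ minus its projection onto $K$, and let $\lambda=b/\|b\|$. Then $r(\cdot,g)$ is differentiable at $y$, and
$$\|b\|=r(y,g),\qquad \lambda\in N(g(y)-b),\qquad \nabla r(y,g)=\sum_i\lambda_i\nabla g_i(y).\tag{1}$$
We need the following familiar form of the variational principle [8].

LEMMA 1. *Let $g\in\mathcal P$, $\theta>0$ and $d(x,S(g))>r(x,g)/\theta$. Then there is $y\notin S(g)$ with $r(y,g)\le r(x,g)$, $\|y-x\|\le r(x,g)/\theta$ and $\|\nabla r(y,g)\|\le\theta$.*

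*Proof.* Let $y$ minimize the coercive function $r(\cdot,g)+\theta\|\cdot-x\|$. Comparison with $x$ gives the first two inequalities, so $y\notin S(g)$. Minimality also gives $r(y',g)\ge r(y,g)-\theta\|y'-y\|$ for all $y'$, which implies the third. □

We now define the algebraic objects in the main theorem. For $w\in Q^n$, let $f_i^w$ be the sum of the terms $c_{ia}x^a$ for which $w^Ta$ is maximal over $A_i$. Consider data of the following kind:

- a nonempty set $J\subset\{1,\dots,m\}$;
- vectors $w\in Q^n$ and $\omega\in Q^J$ with $\max_i\omega_i=0$;
- vectors $\xi\in R^n$ and $\eta\in R^J$ with no zero coordinate, such that $\eta_i>0$ for $i\in J\cap I$ and $\sum_{\omega_i=0}\eta_i^2=1$.

In $R^J\times R^n$, give the vector $(e_i,a)$ the *weight* $\omega_i+w^Ta$, for $i\in J$ and $a\in A_i$. Give the vector $(0,e_j)$ the weight $w_j$, for $1\le j\le n$. Let $L_s$ be the span of those vectors whose weight is greater than $s$. The data form a *certificate for $v\in R^n$* if the following two conditions hold.

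**(C1)** For every $s$,
$$\sum_{\substack{i\in J,\ a\in A_i\\ \omega_i+w^Ta=s}}\eta_i\,c_{ia}\,\xi^a\,(e_i,a)\ -\sum_{j:\,w_j=s}v_j\,\xi_j\,(0,e_j)\ \in\ L_s.$$

**(C2)** $f_i^w(\xi)\le0$ for $i\in I\setminus J$, and $f_i^w(\xi)=0$ for $i\in E\setminus J$.

A certificate for $v=0$ is called an *obstruction*.

These conditions depend on $(w,\omega)$ only through the ordering of the weights, ties included, and the maximizers of $w^Ta$ on each $A_i$. Hence finitely many triples $(J,w,\omega)$, determined by the supports alone, suffice. For each triple, (C1) amounts to at most $|J|+n$ polynomial equations in $(\xi,\eta,v)$, since the successive quotients of the flag $(L_s)$ have total dimension $|J|+n$.

We use two facts from semialgebraic geometry. A semialgebraic family of nonempty sets has a semialgebraic selection [7, Chapter 6]. A real semialgebraic function on $[1,\infty)$ either vanishes for large $t$ or equals $(\alpha+o(1))t^q$ as $t\to\infty$, with $\alpha\ne0$ and $q\in Q$ (see [6, Lemma 2]).

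## 3. The main results

LEMMA 2. *A vector $v$ belongs to $V(f)$ if and only if it has a certificate.*

*Proof.* Let $g\in\mathcal P$ have coefficients $\tilde c_{ia}$, let $x$ have no zero coordinate, and let $\lambda_i\neq0$ exactly for $i\in J$. Then the relations $g_i(x)=0$ $(i\in J)$ and $\tilde v=\sum_i\lambda_i\nabla g_i(x)$ are together equivalent to
$$\sum_{i\in J}\sum_{a\in A_i}\lambda_i\tilde c_{ia}x^a\,(e_i,a)-\sum_{j=1}^n\tilde v_jx_j\,(0,e_j)=0.\tag{2}$$
Indeed, the components of the left side are $\lambda_ig_i(x)$ and $x_j(\sum_i\lambda_i\partial_jg_i(x)-\tilde v_j)$.

Given $(J,w,\omega,\xi,\eta)$ and $v$, list the weighted vectors as $p_k$, with weights $s_k$. Let $y_k$ be the coefficient of $p_k$ in (C1), that is, $\eta_ic_{ia}\xi^a$ or $-v_j\xi_j$. Thus (C1) says that $\sum_{s_k=s}y_kp_k\in L_s$ for every $s$.

Suppose $v\in V(f)$. For $t\ge1$, let $\Gamma_t$ be the set of $(g,\tilde v,x,\lambda)$ satisfying
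$$x\in S(g),\quad x_1\cdots x_n\ne0,\quad \lambda\in N(g(x)),\quad \|\lambda\|=1,$$
$$\tilde v=\sum_i\lambda_i\nabla g_i(x),\qquad \|g-f\|+\|\tilde v-v\|<1/t.$$
By the definition of $V(f)$, all these requirements except $x_1\cdots x_n\ne0$ can be met. To meet that one too, move $x$ to a nearby point $\bar x$ and add the constant vector $g(x)-g(\bar x)$ to $g$. Hence $\Gamma_t\neq\emptyset$.

Take a semialgebraic selection from the sets $\Gamma_t$. Let $J$ consist of the indices for which $\lambda_i(t)$ is not eventually zero. Then
$$x_j(t)=(\xi_j+o(1))t^{w_j},\qquad \lambda_i(t)=(\eta_i+o(1))t^{\omega_i}\quad(i\in J),$$
with $\xi_j,\eta_i\neq0$ and rational exponents. The conditions on $\omega$ and $\eta$ follow from $\|\lambda(t)\|=1$ and $\lambda_i(t)\ge0$ for $i\in I$. For large $t$ the constraints in $J$ are active, so (2) holds. It has the form
$$\sum_k y_k(t)\,t^{s_k}p_k=0,\qquad y_k(t)\to y_k.\tag{3}$$
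Reduce (3) modulo $L_s$, divide by $t^s$, and let $t\to\infty$. This gives (C1). With $h_i=\max_{a\in A_i}w^Ta$, we have $t^{-h_i}g_i(x(t))\to f_i^w(\xi)$ along the selection. This gives (C2).

Conversely, suppose $v$ has a certificate. For each of the finitely many weights $s$, choose numbers $\beta_{sk}$ with
$$\sum_{s_k=s}y_kp_k=\sum_{s_k>s}\beta_{sk}p_k,$$
and define
$$y_k(t)=y_k-\sum_{s<s_k}\beta_{sk}\,t^{s-s_k}.$$
Then $y_k(t)\to y_k$, and collecting powers of $t$ shows that (3) holds exactly.

Put $x_j(t)=\xi_jt^{w_j}$. Put $\lambda_i(t)=\eta_it^{\omega_i}$ for $i\in J$ and $\lambda_i(t)=0$ otherwise. When $p_k=(e_i,a)$, set $\tilde c_{ia}=y_k(t)/(\eta_i\xi^a)$. When $p_k=(0,e_j)$, set $\tilde v_j=-y_k(t)/\xi_j$. This defines $g_i$ for $i\in J$. Equation (2) holds, $g_i\to f_i$, and $\tilde v\to v$.

For $i\notin J$, write $f_i(x(t))=t^{h_i}(f_i^w(\xi)+\epsilon_i(t))$, where $\epsilon_i(t)\to0$. Choose $a\in A_i$ with $w^Ta=h_i$, and obtain $g_i$ from $f_i$ by subtracting $\epsilon_i(t)/\xi^a$ from $c_{ia}$. Then $g_i(x(t))=t^{h_i}f_i^w(\xi)$.

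By (C2), $x(t)\in S(g)$, and $\lambda(t)\in N(g(x(t)))$. Hence $\tilde v/\|\lambda(t)\|\in V_0(g)$. Since $g\to f$ and $\|\lambda(t)\|\to1$, we conclude that $v\in V(f)$. □

LEMMA 3. *(a) $\tau^*(f)=1/d(0,V(f))$.*

*(b) Let the supports be convenient, let $0<\theta<d(0,V(f))$, and put $M(x)=\max\{1,|x_1|,\dots,|x_n|\}$. There is $\epsilon>0$ such that $d(x,S(g))\le r(x,g)/\theta$ whenever $\|g-f\|\le\epsilon$ and $r(x,g)\le\epsilon M(x)$.*

*Proof.* (a) Suppose $\tau^*(f)<T<\infty$. Let $g$ be close to $f$, and let $v=\sum_i\lambda_i\nabla g_i(x)\in V_0(g)$. For small $t>0$, the system $g+t\lambda$ is close to $f$ and has residual at most $t$ at $x$. It therefore has a solution $x_t$ with $\|x_t-x\|\le Tt$. Now $\lambda^Tg(x_t)\le-t$ and $\lambda^Tg(x)=0$. Dividing by $t$ and letting $t\to0$ gives $T\|v\|\ge1$. Hence $d(0,V(f))\ge1/T$.

For the reverse inequality, let $0<\theta<\theta'<d(0,V(f))$. By compactness of the ball of radius $\theta'$, there is a neighborhood $U$ of $f$ such that
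$$\|v\|>\theta'\quad\text{for all }h\in U,\ v\in V_0(h).\tag{4}$$
Suppose $\|g-f\|\le\epsilon$, $r(x,g)\le\epsilon$ and $d(x,S(g))>r(x,g)/\theta$. Take $y$ from Lemma 1 and $b,\lambda$ from (1). Then $\nabla r(y,g)\in V_0(g-b)$ and $\|b\|\le\epsilon$. For small $\epsilon$ this contradicts (4). Thus $\tau^*(f)\le1/\theta$.

(b) Keep $\theta'$ and $U$. Suppose the assertion fails at $(g,x)$ for some $\epsilon\le\theta/2$, and take $y,b,\lambda$ as before. Then $\|y-x\|\le M(x)/2$, so $\|b\|\le\epsilon M(x)\le2\epsilon M(y)$.

If $M(y)=1$, put $h=g-b$. Otherwise $M(y)=|y_j|>1$ for some $j$. Choose $k_i\ge1$ with $k_ie_j\in A_i$, and put
$$h_i(X)=g_i(X)-b_i(X_j/y_j)^{k_i}.$$
In both cases $h\in\mathcal P$, $h(y)=g(y)-b$, and each coefficient changes by at most $2\epsilon$. The vector $\sum_i\lambda_i\nabla h_i(y)$ lies in $V_0(h)$ and has norm at most $\theta+2D\epsilon$. For small $\epsilon$ this contradicts (4). □

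THEOREM 1. *Let $f\in\mathcal P$, where each support contains $0$.*

*(a) We have*
$$\frac1{\tau^*(f)}=\min\{\|v\|:\ v\text{ has a certificate}\},$$
*with $\min\emptyset=\infty$. In particular, $\tau^*(f)$ is finite if and only if $f$ has no obstruction.*

*(b) Suppose the supports are convenient, or $D\le1$. Then $f$ is well-conditioned if and only if $S(f)\ne\emptyset$ and $f$ has no obstruction.*

*(c) If $D\le1$ and $S(f)\neq\emptyset$, then $\limsup_{g\to f}\tau(g)=\tau^*(f)$.*

*Proof.* Since $V(f)$ is closed, (a) follows from Lemmas 2 and 3(a). A bound for $\tau$ near $f$ is also a bound for $\tau^*(f)$. This gives necessity in (b) and the inequality $\ge$ in (c).

Now let $x^0\in S(f)$ and $\tau^*(f)<T<\infty$. As $g\to f$, we have $r(x^0,g)\to0$. Hence $d(x^0,S(g))\le1$ for all $g$ near $f$.

Suppose the supports are convenient, and take $\epsilon$ from Lemma 3(b) with $\theta=1/T$. That lemma covers the points with $r(x,g)\le\epsilon M(x)$. At every other point,
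$$d(x,S(g))\le\|x\|+\|x^0\|+1\le\epsilon^{-1}\big(\sqrt n+\|x^0\|+1\big)\,r(x,g).$$
So $\tau$ is bounded near $f$.

Suppose $D\le1$. Then $S(g)$ and $r(\cdot,g)$ are convex. Let $p$ be the projection of $x$ onto $S(g)$, and put $x_t=p+t(x-p)$. For $g$ near $f$ and small $t>0$,
$$t\,d(x,S(g))=d(x_t,S(g))\le T\,r(x_t,g)\le Tt\,r(x,g).$$
Thus $\tau(g)\le T$, which completes (b) and (c). □

To compare this with nondegeneracy, let the supports be convenient and consider an obstruction. The largest weight $\bar s$ of a vector $(e_i,a)$ is at least $\max_jw_j$, so $L_{\bar s}=\{0\}$. At this level, (C1) implies that a nonempty subfamily of the $f_i^w$ vanishes at $\xi$ with linearly dependent gradients. This is a degeneracy of the kind excluded in [6, 14]. By Sard's theorem it occurs only on a null set in $\mathcal P$, so almost every solvable system with convenient supports is well-conditioned. The lower levels of (C1), together with (C2), decide the degenerate cases.

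EXAMPLE 1. Consider the inequality
$$f(x)=(x_2-x_1^2)^2-x_1-\alpha x_2\le0,$$
with monomials $1,x_1,x_2,x_2^2,x_1^2x_2,x_1^4$. For every $\alpha$ it is solvable and has the same degenerate leading part. We claim that it is well-conditioned exactly when $\alpha\notin\{0,1\}$.

If an obstruction has $w\le0$, the curve $x(t)$ of Lemma 2 converges to a point where $f$ and $\nabla f$ vanish. There is no critical point for $\alpha=0$, and otherwise the only critical value is $(1-\alpha^3)/(4\alpha)$. So such a point exists exactly when $\alpha=1$, and then $0\in V(f)$.

If some $w_j>0$, the top level of (C1) holds exactly when $w$ is a positive multiple of $(1,2)$ and $\xi_2=\xi_1^2$. Take $w=(1,2)$. Then $L_2=\{(p,a_1,a_2):a_1+2a_2=4p\}$, and the next level requires $\alpha\xi_2(1,0,1)\in L_2$, that is, $\alpha=0$. At the remaining levels $L_s=R^3$. This proves the claim.

EXAMPLE 2. Part (b) needs some hypothesis on the supports. Consider
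$$x_1+1\le0,\qquad -x_1x_2^2-1\le0,$$
with only the displayed monomials. For nearby systems, at solutions where the second constraint is active, $x_2$ is uniformly bounded and $|x_1x_2|$ is uniformly bounded away from zero. Up to factors close to $1$, the two gradients are $(1,0)$ and $-(x_2^2,2x_1x_2)$. Hence $0\notin V(f)$ and $\tau^*(f)<\infty$. However, $(0,t)$ has residual $1$ and lies at distance at least $t-1$ from $S(f)$, so $\tau(f)=\infty$.

From now on the supports are dense. For $z=(z_0,z')\in R\times R^n$, let $F_i(z)=z_0^{d_i}f_i(z'/z_0)$ be the homogenization of $f_i$, and identify $f$ with $F$. A prime on a vector of $R^{n+1}$ denotes its last $n$ coordinates, and $\nabla'$ is the gradient in $z'$. Put
$$Z(f)=\{z:\ \|z\|=1,\ z_0\ge0,\ F(z)\in K\}.$$

THEOREM 2. *For dense supports, $f$ is well-conditioned if and only if $S(f)\ne\emptyset$ and the following hold for all $z\in Z(f)$ and all nonzero $\mu\in N(F(z))$.*

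*(H1) $\sum_i\mu_i\nabla F_i(z)\ne0$.*

*(H2) If $z_0=0$ and $F_l(z)=0$ for some $l$ with $d_l=1$, then $\sum_i\mu_i\nabla'F_i(z)\ne0$.*

*Proof.* By Theorem 1 and Lemma 2, it suffices to show that $0\in V(f)$ exactly when (H1) or (H2) fails.

Let $x\in S(f)$, $R=\|(1,x)\|$, $z=(1,x)/R$ and $\mu_i=\lambda_iR^{d_i-1}$. Then $\lambda\in N(f(x))$ if and only if $\mu\in N(F(z))$. In that case, homogeneity and Euler's identity give
$$\sum_i\mu_i\nabla F_i(z)=(-x^Tv,\ v),\qquad v=\sum_i\lambda_i\nabla f_i(x).\tag{5}$$
The vector $(-x^Tv,v)$ has norm at most $R\|v\|$.

Suppose $0\in V(f)$, with corresponding sequences $f^k\to f$, $x^k$, $\lambda^k$ and $v^k\to0$. Form $R_k,z^k,\mu^k$ as above, and note that $\|\mu^k\|\ge1$. Along a subsequence, $z^k\to z\in Z(f)$ and $\mu^k/\|\mu^k\|\to\mu\in N(F(z))$. Divide (5) by $\|\mu^k\|$ and pass to the limit. There are three cases.

- If $z_0>0$, then $R_k$ is bounded, and (H1) fails.
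- If $z_0=0$ and some $F_l$ with $d_l=1$ vanishes at $z$, then the last $n$ coordinates show that (H2) fails.
- Otherwise, for large $k$, $\lambda_l^k=0$ whenever $d_l=1$. Then $\|\mu^k\|\ge R_k$, and (H1) fails.

Conversely, suppose (H1) or (H2) fails at $(z,\mu)$, and put $q=\sum_i\mu_i\nabla F_i(z)$. Then $q'=0$.

If $q\ne0$, it is (H2) that fails, and we may assume $\mu_l\neq0$ for the index $l$ in (H2). Indeed, if $\mu_l=0$, choose $i$ with $\mu_i\ne0$. For $\epsilon>0$, replace $\mu$ by $\mu+\epsilon e_l$ and $F_i(\zeta)$ by
$$F_i(\zeta)-(\epsilon/\mu_i)F_l(\zeta)(z^T\zeta)^{d_i-1}.$$
This changes neither $F(z)$ nor $q$. Since the graph of $V$ is closed, it suffices to treat the modified systems and let $\epsilon\to0$.

Choose orthogonal matrices $Q_k\to\mathrm{Id}$ such that $z^k=Q_k^Tz$ has $z_0^k>0$, and put $F^k=F\circ Q_k$. Then $F^k(z^k)=F(z)$ and $\sum_i\mu_i\nabla F_i^k(z^k)=Q_k^Tq$. With $\lambda_i^k=\mu_i(z_0^k)^{d_i-1}$, formula (5) gives
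$$(Q_k^Tq)'/\|\lambda^k\|\in V_0(f^k).$$
This vector is zero if $q=0$. Otherwise it tends to zero, because $(Q_k^Tq)'\to0$ and $\|\lambda^k\|\ge|\mu_l|$. Hence $0\in V(f)$. □

When all $d_i\ge2$, condition (H2) is void. For a solvable linear system $Ax\le b$, (H1) at finite points is the Slater condition. By Gordan's theorem, (H2) says that either $Au\le0$ forces $u=0$ or $Au<0$ is solvable, and it implies (H1) at infinity. Thus Theorem 2 contains the characterization of [18] recalled in Section 1.

If $f$ is convex, one may wish to admit only convex perturbations, and the answer is then different. Let $f_i^\infty$ be the recession function of $f_i$. Recession functions are additive and satisfy $f_i(x+tu)\le f_i(x)+tf_i^\infty(u)$ for $t\ge0$. A nonempty $S(f)$ has recession cone $\{u:f_i^\infty(u)\le0\text{ for all }i\}$ [21, Sections 8 and 9].

THEOREM 3. *Let the supports be dense with $D\ge2$, let $E=\emptyset$, and let every $f_i$ be convex. The following are equivalent.*

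*(a) $\tau$ is bounded on the systems with convex components in some neighborhood of $f$ in $\mathcal P$.*

*(b) The Slater condition holds, and $f_i^\infty(u)<0$ for every $i$ and every nonzero recession direction $u$ of $S(f)$.*

*Proof.* (b) $\Rightarrow$ (a). Choose $x^0$ and $\delta>0$ such that $g_i(x^0)\le-\delta$ for all $i$ and all $g$ near $f$. Let such a $g$ be convex, let $x\notin S(g)$, and let $p$ be the projection of $x$ onto $S(g)$. By the Karush–Kuhn–Tucker conditions, $x-p$ is a positive multiple of some $v=\sum_i\lambda_i\nabla g_i(p)\in V_0(g)$. Therefore
$$r(x,g)\ge\lambda^Tg(x)\ge v^T(x-p)=\|v\|\,d(x,S(g)).$$
So if (a) fails, there are convex $g^k\to f$ and vectors $v^k=\sum_i\lambda_i^k\nabla g_i^k(x^k)\in V_0(g^k)$ with $v^k\to0$.

Write $x^k=x^0+\ell_ku^k$ with $\ell_k>0$ and $\|u^k\|=1$, and put
$$\varphi_k(t)=\sum_i\lambda_i^kg_i^k(x^0+tu^k).$$
Then $\varphi_k(0)\le-\delta$ and $\varphi_k(\ell_k)=0$. By convexity, $-\|v^k\|\ell_k\le\varphi_k\le0$ on $[0,\ell_k]$. In particular, $\ell_k\to\infty$.

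Markov's inequality [2] states that if a polynomial of degree at most $D$ maps an interval of length $\ell$ into one of length $H$, then its derivative there is at most $D^2H/\ell$ in absolute value. Hence $|\varphi_k'(0)|\le D^2\|v^k\|\to0$.

Along a subsequence, $u^k\to u$ and $\lambda^k\to\lambda\ge0$, both unit vectors. The ray from $x^0$ in direction $u$ lies in $S(f)$, so $u$ is a recession direction. We obtain the contradiction
$$0=\sum_i\lambda_i\nabla f_i(x^0)^Tu\le\sum_i\lambda_if_i^\infty(u)<0.$$

(a) $\Rightarrow$ (b). The system $f+\epsilon(1,\dots,1)$ is solvable for small $\epsilon>0$, so there is a Slater point $x^0$. Suppose $u$ is a unit recession direction with $f_l^\infty(u)=0$ for some $l$. Choose $j$ with $d_j\ge2$, possibly $j=l$. Form a convex system $g$ by adding $\epsilon\|x-(u^Tx)u\|^2$ to the $j$th component and $\epsilon u^Tx$ to the $l$th.

For small $\epsilon>0$, we have $x^0\in S(g)$ and $r(x^0+tu,g)\le\epsilon t$ for $t\ge0$. Moreover, $g_j^\infty=\infty$ off the line spanned by $u$, and $g_l^\infty(u)=\epsilon$. So the recession cone of $S(g)$ contains only nonpositive multiples of $u$.

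Let $p_t$ be the projection of $x^0+tu$ onto $S(g)$. The vectors $(p_t-x^0)/t$ are bounded, and their cluster points as $t\to\infty$ lie in that cone. Hence $\liminf_{t\to\infty} d(x^0+tu,S(g))/t\ge1$. Thus $\tau(g)\ge1/\epsilon$, contrary to (a). □

Under the perturbations of [12], one direction of strict decrease is enough. Theorem 3 shows that once nonlinear coefficients are perturbed, every recession direction must have this property. Theorems 2 and 3 also differ from each other: $x_1^4-x_2\le0$ has a uniform global error bound among nearby convex quartics, but it violates (H1) at $z=(0,0,1)$.

We close with a quantitative form of Theorem 2. Give $\mathcal P$ the Bombieri–Weyl norm $\|f\|^2=\sum_i\|T_i\|^2$, where $T_i$ is the symmetric tensor with $F_i(\zeta)=\langle T_i,\zeta^{\otimes d_i}\rangle$. Three properties follow directly from this definition:

- the norm is invariant under orthogonal substitutions;
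- a product of linear forms has norm at most the product of their norms;
- $\|F\circ Q-F\|\le D\|Q-\mathrm{Id}\|\,\|F\|$ for orthogonal $Q$, with the operator norm on matrices.

Let $\rho(f)$ be the distance from $f$ to the closed set of systems that are not well-conditioned. This set contains the unsolvable systems, which are the ill-posed ones in [12]. It also contains $0$, so $\rho(f)\le\|f\|$.

THEOREM 4. *Let the supports be dense, let $f$ be well-conditioned, and put $\sigma=(1+d(0,S(f))^2)^{1/2}$.*

*(a) If all $d_i\ge2$, then $\tau(f)\le16D\sigma/\rho(f)$.*

*(b) For arbitrary degrees, $\tau(f)\le64D^2\sigma\|f\|/\rho(f)^2$.*

*Proof.* Write $\rho=\rho(f)$ and $R(x)=\|(1,x)\|$. Put $\kappa=\rho/2$ in case (a) and $\kappa=\rho^2/(8D\|f\|)$ in case (b). In both cases $\kappa\le\rho/2$. We first prove that
$$0<r(y,f)\le\frac{\kappa R(y)}{4D}\quad\Longrightarrow\quad\|\nabla r(y,f)\|\ge\frac{3\kappa}4.\tag{6}$$

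For such a $y$, take $b,\lambda$ from (1). Put $R=R(y)$, $z=(1,y)/R$, $\mu_i=\lambda_iR^{d_i-1}$, and
$$G_i(\zeta)=F_i(\zeta)-b_iR^{-d_i}(z^T\zeta)^{d_i}.$$
Then $\|G-F\|\le\|b\|/R\le\rho/4$, $G(z)\in K$, $\mu\in N(G(z))$ and $\|\mu\|\ge1$. Let $q=\sum_i\mu_i\nabla G_i(z)$. Euler's identity gives $q^Tz=0$, so $\|q\|\le R\|q'\|$. Also,
$$q'=\nabla r(y,f)-R^{-1}\Big(\sum_id_i\lambda_ib_i\Big)z'.$$
The last term has norm at most $D\|b\|/R\le\kappa/4$. It therefore suffices to show that $\|q'\|\ge\kappa$.

We use the following operation. Let $H$ be a homogenized system, $u$ a unit vector and $p\perp u$. Subtract
$$\mu_i\|\mu\|^{-2}(p^T\zeta)(u^T\zeta)^{d_i-1}$$
from each $H_i$. This leaves $H(u)$ unchanged, subtracts $p$ from $\sum_i\mu_i\nabla H_i(u)$, and moves $H$ by at most $\|p\|/\|\mu\|$.

With $(H,u,p)=(G,z,q)$, the resulting system violates (H1). By Theorem 2,
$$3\rho/4\le R\|q'\|/\|\mu\|.\tag{7}$$
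If $\lambda_l=0$ for all $l$ with $d_l=1$, then $\|\mu\|\ge R$, and (7) gives $\|q'\|\ge\kappa$. Otherwise we are in case (b), and $G_l(z)=0$ for some $l$ with $d_l=1$. If $R\le6D\|f\|/\rho$, then (7) again gives $\|q'\|\ge\kappa$.

It remains to treat $R>6D\|f\|/\rho$, in which case $y\neq0$. Put $u=(0,y/\|y\|)$ and $e_0=(1,0)$. Let $Q$ rotate the plane spanned by $e_0$ and $u$ so that $Qu=z$, and let it fix the orthogonal complement. Then $\|Q-\mathrm{Id}\|=\|z-u\|\le\sqrt2/R$. The system $H=G\circ Q$ satisfies
$$\|H-F\|\le\rho/4+\sqrt2D\|f\|/R\le\rho/2,$$
$$H(u)=G(z),\qquad \sum_i\mu_i\nabla H_i(u)=Q^Tq.$$
Since $Q^Tq\perp u$, we can write $Q^Tq=\beta e_0+p$, where $p$ is the component of $q$ orthogonal to the plane. In particular, $\|p\|\le\|q'\|$. Applying the operation to $(H,u,p)$ produces a system that violates (H2). Thus $\rho\le\rho/2+\|q'\|$, and (6) is proved.

Now suppose $r(x,f)\le\kappa R(x)/(8D)$. If $d(x,S(f))>2r(x,f)/\kappa$, apply Lemma 1 with $\theta=\kappa/2$. The resulting point $y$ satisfies $\|y-x\|\le R(x)/4$, so $R(y)\ge R(x)/2$. This contradicts (6). Hence $d(x,S(f))\le2r(x,f)/\kappa$.

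At every other point, the Cauchy–Schwarz inequality gives
$$d(x,S(f))\le\|x\|+d(0,S(f))\le\sigma R(x)\le8D\sigma\,r(x,f)/\kappa.$$
Therefore $\tau(f)\le8D\sigma/\kappa$, which proves both statements. □

The exponent $2$ in (b) cannot be lowered. For small $\epsilon>0$, consider the linear system
$$-x_1\le0,\qquad -x_2\le0,\qquad \epsilon^2x_1+x_2-\epsilon\le0,\qquad \epsilon x_1-2\le0.$$
Here $\sigma=1$ and $\|f\|$ is bounded. After any perturbation of norm at most $\epsilon/10$, the point $(1,\epsilon/2)$ is still strictly feasible. A unit recession direction of the perturbed system would satisfy $|u_1|\le1/10$ and $|u_2|\le\epsilon$, which is impossible. Hence $\rho(f)\ge\epsilon/10$ by Theorem 2. On the other hand, $(2/\epsilon,0)$ has residual $\epsilon$ and lies at distance at least $1/\epsilon$ from $S(f)$, so $\tau(f)\ge\epsilon^{-2}$.
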